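# A SHORT PROOF OF HIGHER-ORDER KUHN-TUCKER OPTIMALITY CONDITIONS FOR SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the higher-order Fritz John and Kuhn-Tucker necessary conditions of Xu and Peng for weak minimizers of a set-valued optimization problem. As in their proof, the ordering cones have nonempty interiors and the pair of $M$-tangent derivatives is nearly cone-subconvexlike. The Kuhn-Tucker form also needs a Slater-type condition. Weak minimality places the shifted values of the problem in one closed cone, the derivatives cannot leave that cone, and one separation finishes the proof. The assumption that the derivatives have full domain is not needed for the Fritz John condition. If their domains meet, the multipliers can be chosen to satisfy complementary slackness as well.

**Key words:** *set-valued optimization, higher-order M-tangent derivative, Fritz John condition, Kuhn-Tucker condition, weak minimizer, near cone-subconvexlikeness*

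**Mathematics Subject Classification:** *90C29, 90C46, 49J53*

## 1 Introduction

Multiplier rules for set-valued optimization have been studied with many kinds of derivatives. Corley [3] obtained first-order conditions from derivatives defined by tangent cones to graphs. Götz and Jahn [5] proved a Lagrange multiplier rule for contingent epiderivatives; an exposition is given by Xiao [10]. Li, Teo and Yang [7] derived higher-order Fritz John conditions from the derivatives of Aubin and Frankowska [1]. Khanh and Tuan [6] showed that, at a weak minimizer, higher-order variational sets of the objective-constraint pair avoid an open negative cone. Xu and Peng [11] introduced the higher-order $M$-tangent derivative and proved multiplier rules in which the objective and the constraint are differentiated separately. Tang and Yu [9] later gave rules of this separated form for radial derivatives.

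The convexity assumption in [11] is the near cone-subconvexlikeness of Yang, Li and Wang [12], which is used to separate two sets. Most of the work in [11, Theorem 4.2] goes into showing that these sets are disjoint. Assuming that they meet, Xu and Peng construct a sequence of feasible points and pass to an $m$th-order contingent set of the feasible set. They map that set into $m$ nested cone hulls by their Proposition 3.4, and then unwind the hulls to reach a contradiction. I know of no other published proof of their theorem.

The purpose of this paper is to replace these steps by one direct inclusion. The complement $Q$ of the open negative ordering cone is a closed cone that is stable under adding positive vectors. Weak minimality says that $Q$ contains the shifted values of the problem. An element of the derivative is obtained from these values by adding positive vectors, rescaling and taking a limit, so it also lies in $Q$. No feasible sequence or tangent set is constructed, and the objective and the constraint are handled together.

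The ingredients are classical. Expressing optimality as disjointness in the product of the objective and constraint spaces is the starting point of image space analysis [4]. The complementary cone is familiar from vector variational inequalities [2]. Disjointness followed by separation is the scheme of [3, 5, 7], and the disjointness statement itself is of the type found in [6]. The contribution here is the short route to the theorem of [11], together with the refinements in Section 4.

## 2 Basic Concepts

Let $X$, $Y$ and $Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones with nonempty interiors, and let $C^*$ and $D^*$ be their dual cones. The condition on the interiors is tacit in [11]. It is used in the proof there, and Example 4.8 shows that the theorem is false without it.

A cone is a nonempty set, not necessarily convex, that is stable under multiplication by all $t\ge 0$. We write $\operatorname{cone}S=\{0\}\cup\{ts:t>0,\ s\in S\}$, and $\operatorname{clcone}S$ for its closure. Put
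$$K=C\times D,\qquad U=-\operatorname{int}K=(-\operatorname{int}C)\times(-\operatorname{int}D).$$
The set $U$ is nonempty, open and convex, and
$$tU=U\quad(t>0),\qquad U-K\subset U. \tag{2.1}$$
The inclusion holds because $U-K$ is an open subset of $-K$.

**Definition 2.1** ([12])**.** A map $\Phi:X\to 2^{Y\times Z}$ is nearly $K$-subconvexlike on $X$ if $\operatorname{clcone}(\Phi(X)+K)$ is convex.

**Definition 2.2** ([11])**.** Let $F:X\to2^Y$, $\hat y\in F(\hat x)$, $m\ge1$ and $(u_i,v_i)\in X\times Y$ for $1\le i\le m-1$. The value at $x$ of the $m$th-order $M$-tangent derivative,
$$M^{(m)}F(\hat x,\hat y,u_1,v_1,\dots,u_{m-1},v_{m-1})(x),$$
consists of all $y\in Y$ with the following property. For all sequences $t_n\to0^+$ and $x_n\to x$ there is a sequence $y_n\to y$ such that
$$\hat y+\sum_{i=1}^{m-1}t_n^iv_i+t_n^my_n\in F\Big(\hat x+\sum_{i=1}^{m-1}t_n^iu_i+t_n^mx_n\Big)+C .$$
For a map into $2^Z$, the cone $C$ is replaced by $D$.

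The only result we quote is the Hahn-Banach separation theorem [8, Theorem 3.4(a)]: if $U$ and $A$ are disjoint nonempty convex subsets of a real normed space and $U$ is open, then some continuous linear functional $\ell$ satisfies $\ell(u)<\ell(a)$ for all $u\in U$ and $a\in A$. We use it in the following standard form.

**Lemma 2.3.** *If a convex cone $A\subset Y\times Z$ does not meet $U$, then some nonzero $\ell=(s^*,k^*)\in C^*\times D^*$ is nonnegative on $A$.*

*Proof.* Take $\ell$ from the separation theorem; it is nonzero because the inequality is strict. Fix $u\in U$. For $a\in A$, $k\in K$ and $t>0$, (2.1) gives $\ell(u-tk)<\ell(ta)$, that is, $\ell(u)<t\,\ell(a+k)$. Letting $t\to\infty$ yields $\ell(a+k)\ge0$. Now take $k=0$ and $a=0$ in turn. □

## 3 A Property of the Higher-Order M-Tangent Derivative

From now on, $F:X\to2^Y$ and $G:X\to2^Z$ are set-valued maps, $m\ge1$, and
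$$\hat y\in F(\hat x),\quad \hat z\in G(\hat x)\cap(-D),\quad (u_i,v_i,w_i)\in X\times(-C)\times(-D)\quad(1\le i\le m-1). \tag{3.1}$$
We abbreviate
$$\begin{aligned}
MF(x)&=M^{(m)}F(\hat x,\hat y,u_1,v_1,\dots,u_{m-1},v_{m-1})(x),\\
MG(x)&=M^{(m)}G(\hat x,\hat z,u_1,w_1,\dots,u_{m-1},w_{m-1})(x),
\end{aligned}$$
and set
$$H(x)=(F(x)-\hat y)\times G(x),\qquad \varphi^*(x)=MF(x)\times MG(x).$$
Finally, put $a_0=(0,\hat z)$ and $a_i=(v_i,w_i)$ for $1\le i\le m-1$. By (3.1), every $a_i$ belongs to $-K$.

**Proposition 3.1.** *Let $Q\subset Y\times Z$ be a closed cone with $Q+K\subset Q$. If $H(X)\subset Q$, then $\varphi^*(X)\subset Q$.*

*Proof.* Let $b\in\varphi^*(x)$. Apply Definition 2.2 to both $F$ and $G$ with $t_n=1/n$ and $x_n=x$. Both maps are then evaluated at the same point of $X$, so there are $b_n\to b$ with
$$\sum_{i=0}^{m-1}t_n^ia_i+t_n^mb_n\in H(X)+K\subset Q. \tag{3.2}$$
Adding $-\sum_{i=0}^{m-1}t_n^ia_i\in K$ and dividing by $t_n^m$ gives $b_n\in Q$. Since $Q$ is closed, $b\in Q$. □

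## 4 Higher-Order Kuhn-Tucker Optimality Conditions

We study the problem
$$\text{(VP)}\qquad \min F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset,\ x\in X,$$
and write $\hat E$ for its feasible set.

**Definition 4.1.** A pair $(\hat x,\hat y)$ with $\hat x\in\hat E$ and $\hat y\in F(\hat x)$ is a weak minimizer of (VP) if $F(\hat E)-\hat y$ does not meet $-\operatorname{int}C$.

**Theorem 4.2** (Fritz John necessary optimality condition)**.** *Let $(\hat x,\hat y)$ be a weak minimizer of (VP), let (3.1) hold, and let $\varphi^*$ be nearly $K$-subconvexlike on $X$. Then there is a nonzero pair $(s^*,k^*)\in C^*\times D^*$ such that*
$$s^*(y)+k^*(z)\ge0\qquad\text{for all }x\in X,\ y\in MF(x),\ z\in MG(x). \tag{4.1}$$

*Proof.* Let $Q=(Y\times Z)\setminus U$. Then $H(X)\subset Q$, since a point of $H(x)\cap U$ would make $x$ feasible and put a point of $F(x)-\hat y$ in $-\operatorname{int}C$. The set $Q$ is closed and contains $a_0\in H(\hat x)$, so by (2.1) it is a cone with $Q+K\subset Q$. Proposition 3.1 gives $\varphi^*(X)\subset Q$, and therefore
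$$A:=\operatorname{clcone}(\varphi^*(X)+K)\subset Q .$$
Thus the convex cone $A$ contains $\varphi^*(X)$ and does not meet $U$. Lemma 2.3 gives (4.1). □

**Remark 4.3.** Condition (4.1) is the infimum inequality of [11, Theorem 4.2], written pointwise. That theorem also assumes that $F$ and $G$ are $M$-derivable and that $\operatorname{dom}MF=\operatorname{dom}MG=X$. These assumptions were not used, so Theorem 4.2 contains it.

For convex data, [11, Corollary 4.3] is obtained by first proving that $M$-tangent sets of convex sets are convex. Proposition 3.1 avoids this step too, and gives multipliers that do not depend on the order.

**Corollary 4.4.** *Let $(\hat x,\hat y)$ be a weak minimizer of (VP), and let $H$ be nearly $K$-subconvexlike on $X$. This holds, in particular, if $F$ is $C$-convex and $G$ is $D$-convex on $X$. Then one nonzero pair $(s^*,k^*)\in C^*\times D^*$ satisfies (4.1) for every $m$ and every choice of $\hat z$ and $(u_i,v_i,w_i)$ in (3.1).*

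*Proof.* The convex cone $\operatorname{clcone}(H(X)+K)$ lies in the cone $Q$ of the preceding proof. Lemma 2.3 gives a nonzero $\ell\in C^*\times D^*$ that is nonnegative on $H(X)$, as in the usual Lagrangian scalarization (cf. [12]). Now apply Proposition 3.1 to the closed half-space $\{\ell\ge0\}$.

In the cone-convex case, the set $\{(x,y,z):y\in F(x)+C,\ z\in G(x)+D\}$ is convex. Its affine image $H(X)+K$ is then convex, and so is $\operatorname{clcone}(H(X)+K)$. □

**Theorem 4.5** (Kuhn-Tucker necessary optimality condition)**.** *In addition to the assumptions of Theorem 4.2, suppose that $MF(x'')\ne\emptyset$ and $MG(x'')\cap(-\operatorname{int}D)\ne\emptyset$ for some $x''\in X$. Then every nonzero pair $(s^*,k^*)\in C^*\times D^*$ satisfying (4.1) has $s^*\neq0$. In particular, (4.1) holds for some $s^*\in C^*\setminus\{0\}$ and $k^*\in D^*$.*

*Proof.* Choose $y''\in MF(x'')$ and $z''\in MG(x'')\cap(-\operatorname{int}D)$. If $s^*=0$, then $k^*$ is a nonzero element of $D^*$, so $k^*(z'')<0$. This violates (4.1) at $(x'',y'',z'')$. □

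Since $MF(x'')\neq\emptyset$ is automatic when $\operatorname{dom}MF=X$, this contains [11, Theorem 4.4].

The sufficient condition in [11, Theorem 4.6] requires $k^*(\hat z)=0$, which the necessary conditions there do not provide. This equality also follows from (3.2). The device is the familiar one of enlarging the cone in the direction of $\hat z$ (cf. [5, 6]).

**Theorem 4.6** (Complementary slackness)**.** *In addition to the assumptions of Theorem 4.2, suppose that $\varphi^*(X)\ne\emptyset$. Then the pair $(s^*,k^*)$ in Theorem 4.2 can be chosen so that*
$$k^*(\hat z)=0,\qquad s^*(v_i)=k^*(w_i)=0\quad(1\le i\le m-1). \tag{4.2}$$

*Proof.* Keep $Q$ and $A$ from the proof of Theorem 4.2, and put $a=a_0+\dots+a_{m-1}$. Let $b\in\varphi^*(X)$ and $\lambda\ge0$. For large $n$, the vector $-\sum_{i=0}^{m-1}(t_n^i-\lambda t_n^m)a_i$ lies in $K$. Adding it to (3.2) gives $t_n^m(b_n+\lambda a)\in Q$, and hence $b+\lambda a\in Q$. As $\lambda\geq 0$ was arbitrary,
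$$t(b+k)+\lambda a=t\big(b+(\lambda/t)a+k\big)\in Q\qquad(t>0,\ k\in K).$$
Because $\varphi^*(X)\neq\emptyset$, the points $t(b+k)$ are dense in $A$. So the convex cone $A+\operatorname{cone}\{a\}$ lies in $Q$. Lemma 2.3, applied to this cone, gives (4.1) together with
$$0\le (s^*,k^*)(a)=k^*(\hat z)+\sum_{i=1}^{m-1}\big(s^*(v_i)+k^*(w_i)\big).$$
Each term on the right is nonpositive by (3.1), so each is zero. □

The first example shows that (4.2) adds information. The second shows that both cones need interior points.

**Example 4.7.** Let $X=Y=Z=\mathbb R$, $C=D=[0,\infty)$, $F(x)=\{x\}$ and $G(x)=\{-1\}$. Take $m=1$, $(\hat x,\hat y)=(0,0)$ and $\hat z=-1$. Then
$$MF(x)=[x,\infty),\qquad MG(x)=[0,\infty),\qquad \varphi^*(X)=\mathbb R\times[0,\infty).$$
Condition (4.1) holds with $(s^*,k^*)=(0,1)$, although $(0,0)$ is not a weak minimizer. However, (4.2) forces $k^*=0$, and then (4.1) forces $s^*=0$. So Theorem 4.6 excludes this point, while Theorem 4.2 does not.

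**Example 4.8.** Let $X=Y=Z=\mathbb R$, $m=1$, $\hat x=\hat y=\hat z=0$, and
$$F(x)=G(x)=\begin{cases}\{0\},&x=0,\\ \mathbb R\setminus\{0\},&x\ne0.\end{cases}$$
Let $(C,D)$ be either $([0,\infty),\{0\})$ or $(\{0\},[0,\infty))$. The pair $(0,0)$ is a weak minimizer, in the first case because $\hat E=\{0\}$ and in the second because $\operatorname{int}C=\emptyset$.

In both cases $MF(x)=MG(x)=\mathbb R$ for $x\ne0$. Also, $MF(0)$ and $MG(0)$ contain $0$, because $r\in F(r)=G(r)$ for all real $r$. Thus both derivatives have full domain and $\varphi^*(X)=\mathbb R^2$ is convex, but no nonzero pair satisfies (4.1).

## 5 Conclusions

Under the sign conditions (3.1), a closed cone that contains $H(X)$ and is stable under adding $C\times D$ also contains $\varphi^*(X)$. Applied to the complement of $-\operatorname{int}(C\times D)$, this reduces the Fritz John theorem of Xu and Peng to one separation, for every order $m$. Their Kuhn-Tucker theorem follows under the same Slater-type condition as in [11], and the same inclusion gives complementary slackness whenever the domains of the two derivatives meet.
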